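# A Short Convergence Proof for Stochastic Spectral Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic spectral descent is a stochastic gradient method that measures its steps in the Schatten-∞ norm. The main theorem of Carlson, Hsieh, Collins, Carin and Cevher states that, in any norm, such a method finds an ε-stationary point in O(1/ε²) iterations when the noise is unbiased and small relative to the gradient. Their proof compares the gradient with its estimate twice, by the triangle inequality and by Jensen's inequality. We show that the second comparison suffices, which reduces the argument to one three-line computation. The simpler proof also gives more: the noise need only be small in mean square, its admissible level rises from 1/2 to the sharp value 1, and the decrease per step is optimal. Two conditions are missing from the printed theorem. We supply them and show that it is false without them.**

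## I. Introduction

Gradient methods in non-Euclidean norms are now widely used to train models with matrix parameters. An early example is Stochastic Spectral Descent (SSD), introduced for Restricted Boltzmann Machines in [2] and extended to other graphical models by Carlson et al. [1]. Its main guarantee, [1, Theorem II.1], covers non-convex objectives, arbitrary norms and constant stepsizes. The noise must be a fraction $t$ of the gradient, as in the adaptive sampling scheme of [3].

The obstacle in the analysis is that the step is a nonlinear function of the gradient estimate, so unbiased noise does not average out of it. In [1], the noise is therefore first treated as adversarial, and the triangle inequality bounds it by the fraction $t/(1-t)$ of the *estimate*. Jensen's inequality is then used to return from the estimate to the gradient. That proof is already short, and we know of no shorter earlier proof of the theorem.

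Related analyses change the assumption or the algorithm. Riabinin et al. [4, Appendix D.1] assume outright that the noise is small relative to the estimate. Gratton and Toint [5] bound the noise term by the Cauchy–Schwarz inequality, as we do, for adaptive methods whose noise condition involves the preconditioned estimate. The closest idea is Lemma 3.1 of Naganuma et al. [6]. It bounds the expected slope along the *normalized* direction from below by the gradient norm minus the expected noise norm, and so already exhibits the threshold $t<1$. It does not apply directly to SSD, whose step length is random and correlated with its direction. Our computation is a second-moment counterpart of that lemma.

In this paper we measure the estimate by its root-mean-square norm from the start. By Jensen's inequality, this quantity is at least the norm of the gradient. Noise that is a fraction $t$ of the gradient is thus automatically at most the same fraction of the estimate, and the adversarial step can be deleted.

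Section II states the convergence theorem, recovers the result of [1] from it, and shows that it is sharp. Section III treats the remaining theorems of [1] by standard arguments. Proofs are collected in the Appendix.

Our main contribution is the proof in Appendix A, which uses no result of [1] and none of our other statements.

### A. Notation and Preliminaries

We work in a finite-dimensional real space with inner product $\langle\cdot,\cdot\rangle$, an arbitrary norm $\|\cdot\|$, and dual norm $\|\boldsymbol s\|_*=\max_{\|\boldsymbol y\|\le1}\langle\boldsymbol s,\boldsymbol y\rangle$. SSD is the case of the Schatten-∞ norm. The #-operator [7, 8] is

$$\boldsymbol s^\#\in\arg\max_{\boldsymbol y}\left\{\langle\boldsymbol s,\boldsymbol y\rangle-\tfrac12\|\boldsymbol y\|^2\right\}.$$

As in [1], any maximizer may be chosen. Choices are assumed measurable.

## II. Convergence in Non-Euclidean Geometry

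### A. The Stochastic Iteration

Let $F$ be differentiable, with $F^*=\inf F>-\infty$, and suppose that for some $C>0$ and all $\boldsymbol x,\boldsymbol y$,

$$F(\boldsymbol y)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+C\|\boldsymbol y-\boldsymbol x\|^2.\tag{1}$$

Fix a starting point $\boldsymbol x_0$, stepsizes $h_k>0$ and noise levels $t_k\ge0$. Write $F_k=F(\boldsymbol x_k)$, $\nabla F_k=\nabla F(\boldsymbol x_k)$ and $\Delta=F_0-F^*$. The iteration is

$$\boldsymbol x_{k+1}=\boldsymbol x_k-h_kG_k^\#,\qquad G_k=\nabla F_k+w_k.$$

Let $\mathbb E_k$ denote expectation given everything before $G_k$ is drawn. We assume

$$\mathbb E_kw_k=0,\qquad \mathbb E_k\|w_k\|_*^2\le t_k^2\|\nabla F_k\|_*^2.\tag{2}$$

The oracle of [1] is unbiased at each query point and always obeys $\|w_k\|_*\le t_k\|\nabla F_k\|_*$, so it satisfies (2).

### B. The Convergence Theorem

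**Theorem II.1.** *Assume (1) and (2), and suppose that $a_k:=h_k(1-t_k-Ch_k)\ge0$ for all $k$. Then*

$$\mathbb E_kF_{k+1}\le F_k-a_k\|\nabla F_k\|_*^2\tag{3}$$

*and*

$$\sum_{k\ge0}a_k\,\mathbb E\|\nabla F_k\|_*^2\le\Delta.\tag{4}$$

*In particular, if $a_k\ge\rho>0$ for all $k$, then:*

1. *$\|\mathbb E\nabla F_k\|_*^2\le\mathbb E\|\nabla F_k\|_*^2\to0$, and $\nabla F_k\to0$ almost surely.*
2. *For each $\epsilon>0$, some $k\le\Delta/(\rho\epsilon^2)$ has $\mathbb E\|\nabla F_k\|_*^2<\epsilon^2$.*
3. *The first index $k$ with $\|\nabla F_k\|_*<\epsilon$ has expectation at most $\Delta/(\rho\epsilon^2)$.*

The proof is given in Appendix A.

With constant parameters, the condition for convergence is just $t+Ch<1$. The stepsize $h=(1-t)/(2C)$ gives $\rho=(1-t)^2/(4C)$. At $t=1/3$ this is $1/(9C)$, compared with $1/(16C)$ in [1].

### C. Recovering the Original Theorem

Put $b_k=1-t_k/(1-t_k)$. As printed, [1, Theorem II.1] assumes $b_k^2\ge4C\rho>0$ and

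$$0<h_k\le\frac{b_k+\sqrt{b_k^2-4C\rho}}{2C}.\tag{5}$$

It concludes that $\|\mathbb E\nabla F_k\|_*^2\to0$ and that precision $\epsilon$ takes $\mathcal O(1/\epsilon^2)$ iterations. The hypotheses that its proof actually uses are

$$t_k<1,\qquad q_k:=h_k(b_k-Ch_k)\ge\rho.\tag{6}$$

Under (6) we have $b_k\le1-t_k$, and hence $a_k\ge q_k\ge\rho$. Thus Theorem II.1 contains the result proved in [1], with the same $\rho$.

Condition (5) does not imply (6), since it permits both $t_k>1$ and arbitrarily small steps. Section II-D shows that each of these makes the printed statement false. For $t_k<1$, our theorem nevertheless covers every stepsize sequence allowed by (5).

**Corollary II.2.** *Assume (1), (2), $t_k<1$, $b_k^2\ge4C\rho>0$ and (5). Then $a_k\ge C\rho h_k$. Consequently, with $H_K=\sum_{k<K}h_k$,*

$$\min_{k<K}\mathbb E\|\nabla F_k\|_*^2\le\frac{\Delta}{C\rho H_K}.\tag{7}$$

*If $\inf_kh_k>0$, conclusions 1–3 hold with $C\rho\inf_kh_k$ in place of $\rho$.*

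The proof is given in Appendix B.

### D. Sharpness of the Conditions

The choices of $G^\#$ below can be checked using identity (9) of Appendix A.

*1) Small Stepsizes:* Take $F(x)=\lambda x^2/2$ on $\mathbb R$, with $0<\lambda\le2C$, $x_0=1$ and exact gradients. If $\lambda H_K\le1/2$, then for all $k\le K$,

$$x_k=\prod_{i<k}(1-\lambda h_i)\ge\tfrac12,\qquad |F'(x_k)|^2\ge\lambda\Delta/2.$$

Condition (5) allows summable stepsizes, and for these a fixed small $\lambda$ keeps the gradient away from zero forever. For general stepsizes with $H_K\ge1/(4C)$, the choice $\lambda=1/(2H_K)$ gives the lower bound $\Delta/(4H_K)$. So (7) has the right order, and a uniform $\mathcal O(1/\epsilon^2)$ guarantee holds exactly when $H_K$ grows linearly.

*2) Large Noise:* On $\mathbb R^2$ with the $\ell_\infty$ norm, take $F(\boldsymbol y)=C(y_1+y_2)^2/4$. Its gradient has the form $(c,c)$. Let $G$ be $(2c,0)$ or $(0,2c)$ with equal probability, so that the noise is unbiased and $\|w\|_1=\|\nabla F\|_1$. Choose $G^\#=(2c,-2c)$ or $(-2c,2c)$, respectively.

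Then $y_1+y_2$, and with it the gradient, never changes. No stepsize rule can therefore work at any level $t\ge1$. This includes $t=2$, where $b_k=3$ and (5) admits constant stepsizes.

*3) The Decrease per Step:* On $\mathbb R^3$ with the $\ell_\infty$ norm, take $0\le t<1$, $\boldsymbol x_0=0$ and

$$F(\boldsymbol y)=\langle\boldsymbol g,\boldsymbol y\rangle+\tfrac C3\|\boldsymbol y\|_2^2,\qquad\boldsymbol g=(t/2,\,t/2,\,1-t).$$

Let $G_0$ be $(t,0,1-t)$ or $(0,t,1-t)$ with equal probability, and choose $G_0^\#=(1,-1,1)$ or $(-1,1,1)$, respectively. Then $\|\boldsymbol g\|_1=1$, $\|w_0\|_1=t$ and $F_0-F_1=h_0(1-t-Ch_0)$. Equality holds in (3).

Both vector examples transfer to the Schatten-∞ norm. Place the vectors on the diagonal, and replace $y_1+y_2$ by the trace and $\|\cdot\|_2$ by the Frobenius norm.

## III. Companion Bounds

The arguments in this section are standard. We include them so that all four theorems of [1] are accounted for.

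### A. Convex Objectives

**Theorem III.1.** *Assume (1), (2) and $a_k\ge\rho>0$. Let $F$ be convex, and suppose that almost surely every iterate is within distance $R$ of a minimizer. Then*

$$\mathbb EF_k-F^*\le\frac{R^2}{1/C+k\rho}.\tag{8}$$

*Under the hypotheses of [1, Theorem II.2], namely $\|w_k\|_*\le t_k\|\nabla F_k\|_*$ and $q_k(1-t_k)^2\ge\rho$ with $t_k<1$, this applies with $R$ the supremum over $\{F\le F_0\}$ of the distance to the set of minimizers.*

The proof is given in Appendix C. The statement in [1] has $2k\rho$ in the denominator, although its proof yields $k\rho$. Appendix D shows that the version with $2k\rho$ is false.

### B. Majorization Bounds

Let $E_{\boldsymbol\theta}$ be an energy function on a finite set $S$, differentiable in $\boldsymbol\theta$, and let $A(\boldsymbol\theta)=\log\sum_{s\in S}e^{-E_{\boldsymbol\theta}(s)}$. Given $\boldsymbol\theta$ and $\boldsymbol\phi$, put $D=E_{\boldsymbol\theta}-E_{\boldsymbol\phi}$ and $r=D+\langle\nabla_{\boldsymbol\theta}E_{\boldsymbol\theta},\boldsymbol\phi-\boldsymbol\theta\rangle$.

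**Theorem III.2.** *We have*

$$\min_Sr\le A(\boldsymbol\phi)-A(\boldsymbol\theta)-\langle\nabla A(\boldsymbol\theta),\boldsymbol\phi-\boldsymbol\theta\rangle\le\max_Sr+\tfrac12\max_SD^2.$$

The proof is given in Appendix E.

When $S$ is the whole state space, the upper bound is [1, Theorem III.2]. When $S$ consists of the states with a given observed visible vector, the lower bound, negated and averaged over the observations, gives [1, Theorem III.1].

## IV. Discussion

The convergence of SSD rests on a single comparison: an unbiased estimate is, in root mean square, at least as large as the gradient. This comparison both absorbs the noise and turns the decrease into a bound on the gradient.

The ratio $t/(1-t)$ and the resulting restriction $t<1/2$ in [1] come from proving descent for every realization of the noise. That property is useful for confining the iterates in the convex case, but the main theorem does not need it. Section II-D shows that nothing further can be gained in (3).

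## Appendix

### A. Proof of Theorem II.1

For any $\boldsymbol s$ and $\boldsymbol y$,

$$\langle\boldsymbol s,\boldsymbol y\rangle-\tfrac12\|\boldsymbol y\|^2\le\|\boldsymbol s\|_*\|\boldsymbol y\|-\tfrac12\|\boldsymbol y\|^2\le\tfrac12\|\boldsymbol s\|_*^2.$$

A suitable direction of $\boldsymbol y$ gives equality on the left, and a suitable length gives it on the right. The maximizers are therefore characterized by the familiar identities

$$\|\boldsymbol s^\#\|=\|\boldsymbol s\|_*,\qquad\langle\boldsymbol s,\boldsymbol s^\#\rangle=\|\boldsymbol s\|_*^2.\tag{9}$$

Let $\sigma=(\mathbb E_k\|G_k\|_*^2)^{1/2}$, which is finite by (2). Jensen's inequality gives $\|\nabla F_k\|_*=\|\mathbb E_kG_k\|_*\le\sigma$. Thus, in root mean square, $G_k^\#$ has norm $\sigma$ and $w_k$ has dual norm at most $t_k\sigma$. By (1), (9) and the Cauchy–Schwarz inequality,

$$\begin{aligned}F_k-\mathbb E_kF_{k+1}&\ge h_k\,\mathbb E_k\langle G_k-w_k,G_k^\#\rangle-Ch_k^2\sigma^2\\&\ge h_k(\sigma^2-t_k\sigma^2)-Ch_k^2\sigma^2\\&=a_k\sigma^2\ \ge\ a_k\|\nabla F_k\|_*^2.\end{aligned}$$

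This is (3). It implies $F^*\le\mathbb EF_k\le F_0$, so we may take expectations and telescope to obtain (4).

If $a_k\ge\rho$, then $\mathbb E\sum_k\|\nabla F_k\|_*^2\le\Delta/\rho$. Conclusion 1 follows because the terms of a convergent series tend to zero. Conclusions 2 and 3 follow because each index before the first successful one contributes at least $\epsilon^2$ to the sum. ∎

### B. Proof of Corollary II.2

The right side of (5) is a positive number $u$ with $u(b_k-Cu)=\rho$. Hence $Cu<b_k\le1$, and

$$1-t_k-Ch_k\ge b_k-Cu=\rho/u\ge C\rho.$$

Multiply by $h_k$ and apply Theorem II.1. ∎

### C. Proof of Theorem III.1

We use the usual recursion for reciprocals, as in [1, 8]. Let $\zeta_k=\mathbb EF_k-F^*$, which is nonincreasing by (3). Convexity gives $\zeta_k\le R\,\mathbb E\|\nabla F_k\|_*$, so

$$R^2(\zeta_k-\zeta_{k+1})\ge\rho\zeta_k^2\ge\rho\zeta_k\zeta_{k+1}.$$

While $\zeta_{k+1}>0$, this says $1/\zeta_{k+1}\ge1/\zeta_k+\rho/R^2$. Applying (1) at a minimizer gives $\zeta_0\le CR^2$, and (8) follows.

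For the last assertion, first note that $a_k\ge q_k\ge\rho$. To confine the iterates we use the pathwise argument of [1]. The triangle inequality gives $\|w_k\|_*\le\frac{t_k}{1-t_k}\|G_k\|_*$. Then (1) and (9) give $F_k-F_{k+1}\ge q_k\|G_k\|_*^2\ge0$, so every iterate lies in $\{F\le F_0\}$. ∎

### D. The Factor 2 in the Convex Rate

Let $\beta=0.99$ and $c_i=\beta^{i-1}$. Choose $n$ with $c_n\le1/4$, and put $\delta=(1-\beta)^2c_n/4$. On $\mathbb R^n$ with the $\ell_\infty$ norm, define

$$f(\boldsymbol y)=\max_i\max\{0,\ c_iy_i,\ (y_i-1)/\delta-2\},\qquad F(\boldsymbol y)=\mathbb Ef(\boldsymbol y+\boldsymbol z),$$

where $\boldsymbol z$ has a smooth even density supported in $[-\delta,\delta]^n$. Then $F$ is convex and $F\ge f\ge0$. Since $f$ is Lipschitz, so is $\nabla F$, and (1) holds for some $C$.

Start at $\boldsymbol x_0=(1,\dots,1)$, where $1\le F_0\le1+\delta$. The function $F$ vanishes when all $y_i\le-\delta$, and $F(\boldsymbol y)\le F_0$ forces all $y_i\le1+4\delta$. Thus $F^*=0$ and $R\le1+5\delta$.

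When all $y_i\le1$, we have $\partial_iF=p_ic_i$, where $p_i$ is the probability that $c_i(y_i+z_i)$ attains the maximum. In particular, $\sum_ip_i\le1$. Call $i$ *active* if $p_i>0$. An active index satisfies $c_iy_i\ge c_jy_j-2\delta$ for all $j$.

Use exact gradients. Let $(\nabla F)^\#$ equal $\|\nabla F\|_1$ in every coordinate up to the largest active one, and zero beyond it. Coordinates then only decrease, and whenever coordinate $i+1$ moves, coordinate $i$ moves by the same amount.

We claim that $\|\nabla F_k\|_1\le F_k/\beta^2$ whenever $F_k\ge1/4$. It suffices to show $F_k\ge\beta^2c_i$ for each active $i$, which is clear for $i=n$. For $i<n$, write $\boldsymbol y=\boldsymbol x_k$ and $s=1-y_{i+1}$. If $s>0$, some $j>i$ was active just before coordinate $i+1$ first moved. At that time, $c_i$ times coordinate $i$ was at most $c_{i+1}+2\delta$. Therefore

$$c_{i+1}(1-s)-2\delta\le c_iy_i\le c_{i+1}+2\delta-c_is.$$

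This gives $s\le4\delta/(c_i-c_{i+1})\le1-\beta$, which also holds if $s=0$. Hence $F_k\ge c_{i+1}(1-s)\ge\beta^2c_i$, as claimed.

Take the constant stepsize $h=2/K$, with $K$ so large that $h\le0.01$ and $Ch\le0.01$. Then $F_k\le F_0\le2$. While $F_k\ge1/4$, convexity and the claim give

$$F_{k+1}\ge F_k-h\|\nabla F_k\|_1^2\ge F_k-1.05\,hF_k^2,$$

so $1/F_{k+1}\le1/F_k+1.1h$. By induction, $1/F_k\le1+1.1kh\le3.2$ for all $k\le K$, and thus $F_K>0.31$.

On the other hand, $\rho=0.98h$ is admissible for sufficiently small $t_k>0$. The printed bound would then give $F_K\le R^2/3.92<0.26$, a contradiction. ∎

### E. Proof of Theorem III.2

This is the cumulant argument behind Hoeffding's lemma [9]. Let $p$ be the distribution on $S$ proportional to $e^{-E_{\boldsymbol\theta}}$, and let $\Lambda(\tau)=\log\mathbb E_pe^{\tau D}$. Then

$$\Lambda(0)=0,\qquad\Lambda(1)=A(\boldsymbol\phi)-A(\boldsymbol\theta),\qquad\Lambda'(0)=\mathbb E_pr+\langle\nabla A(\boldsymbol\theta),\boldsymbol\phi-\boldsymbol\theta\rangle.$$

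Moreover, $\Lambda''(\tau)$ is the variance of $D$ under the distribution proportional to $pe^{\tau D}$, so it lies in $[0,\max_SD^2]$. Taylor's theorem gives both bounds. ∎
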